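\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Two translates can add up to any number of modes]{Two translates of a symmetric log-concave distribution can add up to any number of modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of Arnal's theorem that, for every $n\geq 1$, some symmetric log-concave distribution and some symmetric bimodal distribution on $\Z$ have a convolution with exactly $n$ modes. The bimodal distribution consists of two point masses, the log-concave one is given by a single formula, and there are no cases to distinguish. Gaussian smoothing of the same example gives the version for smooth densities on $\R$, also with exactly $n$ modes.
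\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Log-concavity behaves well under convolution. By theorems of Ibragimov \cite{Ibr56}, convolving with a log-concave density on $\R$ preserves both log-concavity and unimodality (see \cite{SW14} for a survey). Unimodality alone gives no such control: Sato \cite{Sat93} showed that the convolution square of a unimodal distribution can have any number of modes.

One might hope that convolving with a log-concave distribution keeps the number of modes of a bimodal distribution bounded, at least when both are symmetric. Arnal \cite{Arn21} showed that it does not, thereby refuting the main claim of \cite{HLL17}. We give a simpler proof of the two theorems of \cite{Arn21}.

\begin{thm}\label{ThmDiscrete}
For every integer $n\geq 1$, there are mass functions $p_n$ and $q_n$ on $\Z$, symmetric about $0$, such that $p_n$ is log-concave, $q_n$ is bimodal and $p_n*q_n$ has exactly $n$ modes.
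\end{thm}

\begin{thm}\label{ThmSmooth}
For every integer $n\geq 1$, there are smooth densities $f_n$ and $g_n$ on $\R$, symmetric about $0$, such that $f_n$ is log-concave, $g_n$ is bimodal and $f_n*g_n$ has at least $n$ modes.
\end{thm}

\begin{remark}
For the densities built below, $f_n*g_n$ has exactly $n$ modes (Proposition \ref{PropExact}). That this can be arranged is stated in \cite{Arn21}, with an outline of an argument.
\end{remark}

In \cite{Arn21}, $p_n$ is uniform and $q_n$ is a staircase, designed separately for $n=1$, for even $n$ and for odd $n>1$. The smooth case then goes through step functions and two approximating families. We instead make the bimodal factor trivial, so that the convolution is the average of two translates of one function. Two translates of a tent add up to a constant between their peaks. A tent is strictly log-concave on its support, so it stays log-concave when multiplied by a slight periodic ripple. If the distance between the peaks is a period of the ripple, the ripple factors out of the sum, and its crests are the modes.

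Polyanskiy and Wu \cite[Section 5.5]{PW20} already observed that a sum of two translates of a log-concave density can have a flat piece, even when the density is smooth. That observation is our starting point; we add the ripple, which breaks the flat piece into a prescribed number of isolated modes. A two-component location mixture of a smooth log-concave density also serves as a counterexample, to a property called near log-concavity, in \cite[Appendix A.3.4]{NLC26}; we have not compared that construction with ours. The tools of Section \ref{SecContinuous} are classical, and we include their short proofs, so that nothing depends on a cited result.

Section \ref{SecDefinitions} fixes the terminology. Sections \ref{SecDiscrete} and \ref{SecContinuous} contain the proofs of Theorems \ref{ThmDiscrete} and \ref{ThmSmooth} respectively.

\section{Definitions}\label{SecDefinitions}

Our conventions are those of \cite{Arn21}.

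A \emph{mode} of a continuous density is a local maximum. The density is \emph{strictly $n$-modal} if $\R$ splits into $2n$ consecutive intervals on which it is alternately strictly increasing and strictly decreasing, starting with increasing. It then has exactly $n$ modes.

A \emph{mode} of a mass function $p$ on $\Z$ is a block of consecutive integers on which $p$ is constant and strictly larger than at the two neighboring integers. \emph{Bimodal} means having exactly two modes.

A function $F:\R\to[0,\infty)$ is \emph{log-concave} if $\{F>0\}$ is an interval on which $\log F$ is concave. A mass function $p$ is \emph{log-concave} if its support is a finite interval of integers and $p(m)^2\geq p(m-1)p(m+1)$ for all $m$.

Convolution is given by $p*q(m)=\sum_k p(k)q(m-k)$ on $\Z$ and by $f*g(x)=\int_\R f(y)g(x-y)\,dy$ on $\R$.

\section{Discrete case}\label{SecDiscrete}

Fix $n\geq 1$ for the rest of the note. Define three continuous even functions on $\R$ by
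\begin{gather*}
w(x)=\exp\Big(-\frac{\cos \pi x}{(2\pi n)^2}\Big),\qquad F(x)=\max(2n-|x|,0)\,w(x),\\
H(x)=F(x-n)+F(x+n),
\end{gather*}
and let $A=\{-n+1,-n+3,\ldots,n-1\}$, a set of $n$ integers.

\begin{lemma}\label{LemMain}
The function $F$ is log-concave. The function $H$ vanishes outside $(-3n,3n)$. It increases strictly on $[-3n,-n]$ and on each $[a-1,a]$ with $a\in A$, and it decreases strictly on each $[a,a+1]$ with $a\in A$ and on $[n,3n]$.
\end{lemma}

\begin{proof}
For $0<x<2n$ we have
$$(\log F)''(x)=-\frac{1}{(2n-x)^2}+\frac{\cos\pi x}{(2n)^2}<0,$$
and the right derivative of $\log F$ at $0$ is $-1/(2n)$. So $\log F$ is concave and strictly decreasing on $[0,2n)$. Being even, it is concave on $(-2n,2n)$.

For $|x|\geq n$ we have $H(x)=F(|x|-n)$, which gives the claims in that range. For $|x|\leq n$, since $w$ has period $2$,
\begin{equation}\label{EqKey}
H(x)=(n+x)\,w(x-n)+(n-x)\,w(x+n)=2n\,w(x+n).
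\end{equation}
Now $w$ increases strictly from each even integer to the next odd one, and decreases strictly from there to the next even one. This gives the remaining claims, because $a+n$ is odd for $a\in A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmDiscrete}]
Let $c=\sum_{k\in\Z}F(k)$, let $p_n$ be the restriction of $F/c$ to $\Z$, and let $q_n$ give mass $1/2$ to each of $-n$ and $n$. Both are symmetric, $q_n$ is bimodal, and $p_n$ is log-concave because $F$ is. Finally $p_n*q_n$ is the restriction of $H/(2c)$ to $\Z$, so by Lemma \ref{LemMain} its modes are exactly the $n$ points of $A$.
\end{proof}

Here is the case $n=3$, where $A=\{-2,0,2\}$ and we write $\lambda=w(1)>1$.
$$
\begin{array}{c|ccccccc}
m & 0&1&2&3&4&5&\cdots\\ \hline
F(m-3) & 3\lambda & 4/\lambda & 5\lambda & 6/\lambda & 5\lambda & 4/\lambda&\cdots\\
F(m+3) & 3\lambda & 2/\lambda & \lambda & 0&0&0&\cdots\\ \hline
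H(m)=H(-m) & 6\lambda & 6/\lambda & 6\lambda & 6/\lambda & 5\lambda & 4/\lambda&\cdots
\end{array}
$$

\begin{remark}
By \eqref{EqKey}, all the modes of $p_n*q_n$ are global maxima, as they are in \cite{Arn21}. Moreover $p_n$ has a strict maximum at $0$, a property obtained in \cite[Remark 3.1]{Arn21} by modifying the construction.
\end{remark}

\section{Continuous case}\label{SecContinuous}

We smooth both factors with the Gaussian density $\varphi_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}$. Set
$$f^t=\frac{F*\varphi_t}{\int_\R F},\qquad g^t(x)=\frac{\varphi_t(x-n)+\varphi_t(x+n)}{2}.$$
These are smooth, positive, even densities. The next lemma records two standard facts, the first being a special case of \cite{Ibr56}.

\begin{lemma}\label{LemSmooth}
For $0<t<1$, the density $f^t$ is log-concave and $g^t$ is strictly bimodal.
\end{lemma}

\begin{proof}
Let $u=F*\varphi_t$. As $F$ is Lipschitz with compact support, we have $u'=F'*\varphi_t=F*\varphi_t'$ and $u''=F'*\varphi_t'$. Using $\varphi_t'(x)=-x\varphi_t(x)/t$, we get
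$$(uu''-u'^2)(x)=\frac1t\iint (y-z)\,F'(y)F(z)\,\varphi_t(x-y)\varphi_t(x-z)\,dy\,dz,$$
where $y$ and $z$ range over $(-2n,2n)$. Averaging with the same integral with $y$ and $z$ exchanged replaces $(y-z)F'(y)F(z)$ by
$$\frac12\,(y-z)\Big(\frac{F'(y)}{F(y)}-\frac{F'(z)}{F(z)}\Big)F(y)F(z),$$
which is nonpositive because $F$ is log-concave. Hence $(\log u)''\leq 0$.

Next, $g^t(x)$ is a positive multiple of $e^{-x^2/(2t)}\cosh(nx/t)$, so its derivative has the sign of $n\tanh(nx/t)-x$. On $[0,\infty)$ this function is strictly concave, starts from $0$ with slope $n^2/t-1>0$, and tends to $-\infty$. On $(0,\infty)$ it is therefore positive up to a unique zero and negative afterwards. Since $g^t$ is even, it is strictly bimodal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSmooth}]
Since $\varphi_t*\varphi_t=\varphi_{2t}$, the convolution $f^t*g^t$ is a positive multiple of $H*\varphi_{2t}$. As $H$ is bounded and continuous, $H*\varphi_{2t}\to H$ pointwise when $t\to0$. By Lemma \ref{LemMain}, $H(a)>H(a\pm1)$ for each $a\in A$. So we can fix $t\in(0,1)$ such that $h=f^t*g^t$ satisfies
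\begin{equation}\label{EqPeaks}
h(a)>h(a\pm 1)\quad\text{for all }a\in A.
\end{equation}
The maximum of $h$ on $[a-1,a+1]$ is then attained at an interior point $x_a$. These $n$ points are distinct modes of $h$. By Lemma \ref{LemSmooth}, we can take $f_n=f^t$ and $g_n=g^t$.
\end{proof}

Both theorems are now proved. The exact count in the smooth case requires no change to the construction, because Gaussian smoothing cannot increase the number of sign changes of a derivative. This is the variation-diminishing property (see \cite{Kar68}), and the argument below is the usual proof of Descartes' rule of signs by Rolle's theorem.

\begin{prop}\label{PropExact}
For $f_n$ and $g_n$ as just constructed, $h=f_n*g_n$ is strictly $n$-modal.
\end{prop}

\begin{proof}
As $H$ is Lipschitz with compact support, $h'$ is a positive multiple of $H'*\varphi_{2t}$. Expanding the square in $\varphi_{2t}(x-y)$ shows that $h'(x)$ is a positive function times $L(x/(2t))$, where
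$$L(s)=\int_\R e^{sy}\,e^{-y^2/(4t)}H'(y)\,dy.$$
Let $P(y)=\prod_{k=-n+1}^{n-1}(y-k)$, a polynomial of degree $2n-1$. By Lemma \ref{LemMain}, $PH'\leq 0$ almost everywhere, with strict inequality on a set of positive measure. Hence
$$P\Big(\frac{d}{ds}\Big)L(s)=\int_\R e^{sy}\,e^{-y^2/(4t)}P(y)H'(y)\,dy<0\quad\text{for all }s\in\R.$$
If a smooth function $v$ has at least $r$ real zeros, then $v'-kv=e^{ks}(e^{-ks}v)'$ has at least $r-1$, by Rolle's theorem. Applying this to the $2n-1$ factors of $P$ shows that $L$, and therefore $h'$, has at most $2n-1$ real zeros.

By \eqref{EqPeaks}, $h$ has a local minimum strictly between any two consecutive points $x_a$. These $n-1$ minima and the $n$ maxima $x_a$ thus account for all the zeros of $h'$. So $h$ is strictly monotone on each of the $2n$ intervals that they delimit, increasing just before each $x_a$ and decreasing just after it.
\end{proof}

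\end{document}
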